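# AVERAGE REWARD MARKOVIAN DECISION PROCESSES UNDER POLICY-BY-POLICY ERGODICITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

We study the long-run average reward of a Markovian decision process $(S,A,q,r)$. The states form a Borel set $S$ and the actions a compact metric space $A$. An action $a$ taken in state $s$ earns $r(s,a)$ and sends the system to a state drawn from $q(\cdot|s,a)$. Throughout, $r$ is bounded and upper semi-continuous and $q$ is weakly continuous. In this setting Iwamoto [11, Theorem 1] obtained an optimal stationary policy on the hypothesis that the functional equation

$$g+v(s)=\max_{a\in A}\Big\{r(s,a)+\int_S v(s')\,q(ds'|s,a)\Big\},\qquad s\in S, \tag{1}$$

has a solution with $v$ bounded and upper semi-continuous. His completely ergodic case, Assumption (I), asks that the chain of each stationary policy be uniformly ergodic, with constants that may depend on the policy. He used it only for policy improvement. To solve (1), he required one state to be reached in a fixed time with probability at least $\alpha>0$, whatever actions are taken [11, Theorems 3 and 4].

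Our purpose is to show that no uniformity over the policies is needed. Under Assumption (I) alone, (1) has a bounded upper semi-continuous solution, unique up to a constant added to $v$, and White's successive approximations [19] converge to it uniformly at a geometric rate. For the mere existence of an optimal stationary policy, Doeblin's condition can be dropped as well. It is enough that, for each stationary policy separately, the oscillation of the $n$-stage reward over the initial states be $o(n)$.

Work since [11] has weakened its hypotheses in several directions. Hernández-Lerma [10] uses a rate of ergodicity common to all policies. Jaśkiewicz and Nowak [12] and Vega-Amaya [18] solve (1) for weakly continuous laws under drift and minorization conditions common to all actions. For denumerable $S$, simultaneous recurrence conditions are compared in [3] and [5]. Schäl [15] and Feinberg, Kasyanov and Zadoianchuk [7] assume bounds on the relative discounted values and obtain an optimality inequality; the equation is obtained under further conditions of equicontinuity type [6], [8]. Arapostathis and Borkar [1] treat successive approximations for strong Feller laws with a small set and a near-monotone cost. Closest to our hypothesis are Kurano [13], who finds an optimal pair of initial state and policy for compact $S$ under Doeblin's condition for randomized stationary policies, and Wijngaard [20], who assumes quasi-compactness together with continuous dependence on a compact space of policies. Several of these works allow unbounded rewards, which we do not. For bounded rewards, we know of no earlier theorem on a general Borel space that yields (1), or an optimal stationary policy, from Assumption (I) alone.

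Section 2 fixes the notation and quotes four lemmas. In Section 3 we find, with no ergodicity assumption, a stationary policy that attains the largest growth rate of the reward, and we deduce the existence theorem. Section 4 treats the functional equation and the successive approximations, and contains the main result, Theorem 3. Both sections rest on splicing infinitely many policies along disjoint sets, in the manner of the gliding hump arguments of functional analysis.

## 2. Definitions and known lemmas.

A Borel set is a Borel subset of a Polish space, and $XY$ is the product of $X$ and $Y$. We write $\mathcal P(X)$ for the probabilities on $X$, $M(X)$ for the bounded Borel functions, and $C_1(X)$ for the bounded upper semi-continuous functions. For $u\in M(X)$ put $\|u\|=\sup|u|$ and $\operatorname{sp}u=\sup u-\inf u$. The integral of $u$ with respect to $m$ is $m(u)$, and $\|m\|=\sup_{\|u\|\le1}|m(u)|$. Every finite measure on a Borel set is inner regular with respect to compact sets.

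A general policy $\pi$ may randomize and may depend on the history. Let $F$ be the set of Borel maps from $S$ to $A$; these are the *stationary* policies. Let $\Sigma\supset F$ be the set of conditional probabilities on $A$ given $S$; these are the *randomized stationary* policies. For $\sigma\in\Sigma$ put

$$P_\sigma(s,E)=\int_A q(E|s,a)\,\sigma(da|s),\qquad r_\sigma(s)=\int_A r(s,a)\,\sigma(da|s).$$

The $n$-stage reward and the average reward of $\pi$ are

$$I_n(\pi)(s)=\mathrm E^\pi_s\sum_{t=0}^{n-1}r(s_t,a_t),\qquad J(\pi)(s)=\liminf_{n\to\infty}\frac1nI_n(\pi)(s).$$

We call $f\in F$ *optimal* if $J(f)(s)\ge\limsup_n I_n(\pi)(s)/n$ for all $\pi$ and $s$.

Put $qu(s,a)=\int u(s')\,q(ds'|s,a)$ and $Tu(s)=\max_a\{r(s,a)+qu(s,a)\}$, so that (1) reads $g+v=Tv$.

**LEMMA 1** (Maitra [14]; in this form [7, Lemma 3.4]). *Let $u:S\to[-\infty,\infty)$ be upper semi-continuous, bounded above and not identically $-\infty$. Then the maximum defining $Tu$ is attained, $Tu$ is upper semi-continuous, and $Tu=r_f+P_fu$ for some $f\in F$.*

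We call such an $f$ a *maximizer* for $u$. The operator $T$ maps $C_1(S)$ into itself, is monotone, and commutes with the addition of constants. Hence it increases neither $\|u-u'\|$ nor $\operatorname{sp}(u-u')$. For $0\le\beta<1$ the contraction principle gives $w_\beta\in C_1(S)$ with $w_\beta=T(\beta w_\beta)$. If $f$ is a maximizer for $\beta w_\beta$, then $w_\beta=\sum_t\beta^tP_f^tr_f$.

The sequence $\sup T^n0$ is subadditive, so we may define

$$G=\lim_{n}\frac1n\sup T^n0=\inf_n\frac1n\sup T^n0 .$$

Backward induction gives $I_n(\pi)\le T^n0$. Therefore

$$\limsup_n\frac1n\sup_s I_n(\pi)(s)\le G\qquad\text{for every }\pi, \tag{2}$$

and a stationary policy with $J(f)\ge G$ everywhere is optimal.

**LEMMA 2** ([7, Lemma 3.5]). *Let $m_k\to m$ weakly in $\mathcal P(S)$, let $h_k\le0$ be Borel functions, and put $h(s)=\limsup_{k\to\infty,\,s'\to s}h_k(s')$. Then $\limsup_k m_k(h_k)\le m(h)$.*

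A transition law $P$ on $S$ is *uniformly ergodic* if $\sup_s\|P^n(s,\cdot)-p\|\to0$ for some $p\in\mathcal P(S)$. Then $p$ is its only invariant probability. The law satisfies *Doeblin's condition* if there are a nonzero finite measure $\psi$, an integer $N\ge1$ and $\eta>0$ such that $P^N(s,B)\le1-\eta$ for all $s$ whenever $\psi(B)\le\eta$.

**LEMMA 3** (Doob [4, Chapter V, §5]). *If $P$ satisfies Doeblin's condition and is not uniformly ergodic, then it has two ergodic sets or a cycle. That is, there are disjoint non-empty Borel sets $H_1,\dots,H_d$, $d\ge2$, and a permutation $\tau$ of $\{1,\dots,d\}$ with $P(s,H_{\tau(i)})=1$ for all $s\in H_i$ and all $i$.*

**LEMMA 4** (Blackwell and Ryll-Nardzewski [2]). *Let $\sigma\in\Sigma$, and let $\Gamma\subset SA$ be a Borel set with $\sigma(\{a:(s,a)\in\Gamma\}|s)>0$ for every $s$. Then $\Gamma$ contains the graph of some $f\in F$.*

We use two assumptions of [11] in the following forms. Each is implied by its namesake there; for the first, see [11, Lemma 2].

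*Assumption (I):* for each $f\in F$, the law $P_f$ is uniformly ergodic. Its limit is denoted by $p_f$.

*Assumption (II):* for each $f\in F$ there are a number $g_f$ and $v_f\in M(S)$ with $g_f+v_f=r_f+P_fv_f$.

Neither assumption contains a bound common to different policies.

## 3. Existence of an optimal stationary policy.

We begin with a theorem that needs no ergodicity.

**THEOREM 1.** *There is an $f\in F$ with one of the following properties.*

(a) *For some state $x$ and constant $C$, $I_n(f)(x)\ge nG-C$ for all $n$.*

(b) *For every compact $K\subset S$ and every $n$, $\sup_{s\notin K}I_n(f)(s)\ge nG$.*

*In either case $\sup_sI_n(f)(s)\ge nG$ for all $n$.*

PROOF. Let $m_\beta=\sup w_\beta$. From $w_\beta\le\beta w_\beta+(1-\beta)m_\beta$ we get $Tw_\beta\le w_\beta+(1-\beta)m_\beta$. Iterating this gives $G\le(1-\beta)m_\beta$.

Take $\beta_k\uparrow1$ and put $h_k=w_{\beta_k}-m_{\beta_k}\le0$. Let $f_k$ be a maximizer for $\beta_kw_{\beta_k}$, and write $P_k=P_{f_k}$. Then

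$$G+h_k\le r_{f_k}+\beta_kP_kh_k. \tag{3}$$

The function $h(s)=\limsup_{k\to\infty,\,s'\to s}h_k(s')$ is upper semi-continuous, with values in $[-\infty,0]$.

*Case 1: $h(x)>-\infty$ for some $x$.* Here we follow Schäl [15] and [7]. Given $s$, choose $k_j\to\infty$ and $y_j\to s$ such that $h_{k_j}(y_j)\to h(s)$ and $f_{k_j}(y_j)$ converges to some $a\in A$. By (3), Lemma 2 and the upper semi-continuity of $r$,

$$G+h(s)\le r(s,a)+qh(s,a).$$

So a maximizer $f$ for $h$ satisfies $G+h\le r_f+P_fh$. Iterating and using $h\le0$, we obtain $nG+h(x)\le I_n(f)(x)$, which is (a). The last assertion of the theorem follows because $\sup_sI_n(f)(s)$ is subadditive in $n$.

*Case 2: $h\equiv-\infty$.* Then $\sup_Kh_k\to-\infty$ for every compact $K$. Choose $x_k$ with $h_k(x_k)\ge-1/k$. Iterating (3) gives

$$-\frac1k+G\sum_{t<n}\beta_k^t\le\sum_{t<n}\beta_k^tP_k^tr_{f_k}(x_k)+\beta_k^nP_k^nh_k(x_k).$$

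Fix $n\ge0$. The last term is non-positive, and the inequality shows that it is bounded below as $k\to\infty$. Hence

$$\liminf_kI_n(f_k)(x_k)\ge nG,\qquad \lim_kP_k^n(x_k,K)=0\quad\text{for every compact }K. \tag{4}$$

We choose integers $k(1)<k(2)<\cdots$ and compact sets $\emptyset=K_0\subset K_1\subset\cdots$ inductively. Given $K_{j-1}$, by (4) we can take $k=k(j)$ so large that

$$\sum_{t<j}P_k^t(x_k,K_{j-1})\le\frac1j .$$

By inner regularity we can then take $K_j\supset K_{j-1}$ with $\sum_{t<j}P_k^t(x_k,S\setminus K_j)\le1/j$.

The sets $E_j=K_j\setminus K_{j-1}$ are disjoint. Define $f=f_{k(j)}$ on $E_j$, and let $f$ be a fixed action outside $\bigcup_jE_j$. Starting from $x_{k(j)}$, the processes governed by $f$ and by $f_{k(j)}$ have the same law until they leave $E_j$. Their first $j$ states lie in $E_j$ with probability at least $1-2/j$. Hence, for $n\le j$,

$$|I_n(f)(x_{k(j)})-I_n(f_{k(j)})(x_{k(j)})|\le4n\|r\|/j .$$

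Thus $\liminf_jI_n(f)(x_{k(j)})\ge nG$ for every $n$. By (4) with $n=0$, the points $x_{k(j)}$ eventually lie outside any given compact set. This proves (b). ∎

Define the average reward of $f$ at infinity by

$$J_\infty(f)=\liminf_{n\to\infty}\frac1n\inf_K\sup_{s\notin K}I_n(f)(s),$$

where $K$ runs over the compact subsets of $S$ and $\sup\emptyset=-\infty$.

**THEOREM 2.** *Suppose that, for each $f\in F$, the function $J(f)$ is a constant $g_f$ and $J_\infty(f)\le g_f$. Then there is an optimal stationary policy, and its average reward is $G$.*

PROOF. Take $f$ from Theorem 1. In case (a), $g_f=J(f)(x)\ge G$. In case (b), $g_f\ge J_\infty(f)\ge G$. Now apply (2). ∎

For compact $S$ only Case 1 occurs, and Theorem 2 is then a short step from [7] and [15]. The new part is Case 2.

**COROLLARY 1.** *Suppose that $\operatorname{sp}I_n(f)=o(n)$ for each $f\in F$. Then there is an optimal $f\in F$ with $I_n(f)/n\to G$ uniformly on $S$. In particular, this holds under Assumption (I) alone, and under Assumption (II) alone.*

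PROOF. The policy of Theorem 1 satisfies $\inf I_n(f)\ge nG-o(n)$, and (2) gives the opposite bound. Under (I), $\operatorname{sp}P_f^tr_f\to0$. Under (II), $I_n(f)=ng_f+v_f-P_f^nv_f$. Either way $\operatorname{sp}I_n(f)=o(n)$. ∎

The condition at infinity cannot be omitted from Theorem 2. The phenomenon is due to Fisher and Ross [9], and here is a simple instance. Let $S=\{0,1,2,\dots\}$ and $A=\{0\}\cup\{1/k:k\ge2\}$. A state $k\ge1$ earns $1-1/k$; it moves to $0$ with probability $1/k$ and otherwise stays put. State $0$ earns nothing. There, action $1/k$ leads to $k$ with probability $1/k$, and in all other cases the system stays at $0$. For every $f$, the laws $P_f^n(s,\cdot)$ converge in norm to a limit independent of $s$, though not uniformly in $s$. The average reward is $(1-1/k)/2$ if $f(0)=1/k$, and $0$ if $f(0)=0$. So no stationary policy is optimal.

## 4. The functional equation and successive approximations.

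For $\mu\in\mathcal P(SA)$ let $\hat\mu$ be its marginal on $S$, and put

$$\mu q=\int q(\cdot|s,a)\,\mu(ds,da),\qquad d(\mu)=\|\hat\mu-\mu q\| .$$

A *run* of length $l$ is a sequence $\mu_0,\dots,\mu_{l-1}$ in $\mathcal P(SA)$ with $\hat\mu_{t+1}=\mu_tq$ for $t<l-1$. The laws of $(s_t,a_t)$ at consecutive times form a run under any policy. The average $\mu$ of a run of length $l$ satisfies $d(\mu)\le2/l$.

We first show that Assumption (I) forces a weak uniformity over all policies.

**LEMMA 5.** *Under Assumption (I) there are $\varphi\in\mathcal P(S)$ and $0<\varepsilon<1$ such that*

$$\hat\mu(B)\le1-\varepsilon\qquad\text{whenever}\quad d(\mu)\le\varepsilon^2\ \text{ and }\ \varphi(B)\le\varepsilon .$$

PROOF. Suppose not. Then for any $\varphi$ and $\varepsilon$ there are $\mu$ and $B$ with $d(\mu)\le\varepsilon^2$, $\varphi(B)\le\varepsilon$ and $\hat\mu(B)>1-\varepsilon$. By inner regularity we may take $B$ compact.

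Consider the discounted problem with reward $1_B$, which is upper semi-continuous, and with $\beta=1-\varepsilon$. Its value $w$ satisfies $0\le w\le1/\varepsilon$ and $w\ge1_B+\beta qw$. Moreover $w=\sum_t\beta^tP_f^t1_B$ for some $f\in F$. Integrating the inequality with respect to $\mu$ gives

$$\varepsilon\hat\mu(w)\ge\hat\mu(B)-d(\mu)/\varepsilon>1-2\varepsilon .$$

Put $\lambda=\varepsilon\sum_t\beta^t\hat\mu P_f^t\in\mathcal P(S)$. Then $\lambda(B)=\varepsilon\hat\mu(w)$ and $\lambda=\varepsilon\hat\mu+\beta\lambda P_f$. Hence

$$\varphi(B)\le\varepsilon,\qquad\lambda(B)>1-2\varepsilon,\qquad\|\lambda-\lambda P_f\|\le2\varepsilon. \tag{5}$$

Construct triples $(B_k,\lambda_k,f_k)$ successively, satisfying (5) with $\varepsilon=4^{-k}$ and with $\varphi$ the average of $\lambda_1,\dots,\lambda_{k-1}$. For $k=1$ take any $\varphi$. Then $\lambda_k(B_j)\le j4^{-j}$ for $j>k$. So the disjoint sets $E_k=B_k\setminus\bigcup_{j>k}B_j$ satisfy $\lambda_k(E_k)\to1$.

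Choose $f\in F$ equal to $f_k$ on $E_k$ for every $k$. Then

$$\|\lambda_k-\lambda_kP_f\|\le2\cdot4^{-k}+2\lambda_k(S\setminus E_k)\to0 .$$

For every $n$ we have

$$\|\lambda_k-p_f\|\le n\|\lambda_k-\lambda_kP_f\|+\sup_s\|P_f^n(s,\cdot)-p_f\| .$$

By (I), $\|\lambda_k-p_f\|\to0$. Thus $p_f(E_k)\to1$, which is impossible for disjoint sets. ∎

We fix this $\varphi$ and $\varepsilon$, and an integer $N\ge2/\varepsilon^2$.

**LEMMA 6.** *Under Assumption (I), $P_\sigma$ is uniformly ergodic for every $\sigma\in\Sigma$.*

PROOF. Write $P=P_\sigma$ and $\psi=\sum_{j=1}^N\varphi P^j$. Let $\psi(B)\le\varepsilon/2$, and put

$$B'=\bigcup_{j=1}^N\{x:P^j(x,B)\ge1/2\}.$$

Then $\varphi(B')\le2\psi(B)\le\varepsilon$. Lemma 5 gives $N^{-1}\sum_{t<N}P^t(s,S\setminus B')\ge\varepsilon$ for every $s$. For each $t<N$,

$$P^N(s,S\setminus B)\ge\tfrac12P^t(s,S\setminus B').$$

Averaging over $t$, we get $P^N(s,B)\le1-\varepsilon/2$. So $P$ satisfies Doeblin's condition.

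If $P$ were not uniformly ergodic, there would be sets $H_i$ as in Lemma 3. For $s\in H_i$ we have $q(H_{\tau(i)}|s,a)=1$ for $\sigma(\cdot|s)$-almost all $a$. Lemma 4 then gives $f\in F$ with $P_f(s,H_{\tau(i)})=1$ for all $s\in H_i$ and all $i$. For $s\in H_1$ and $s'\in H_2$, the laws $P_f^n(s,\cdot)$ and $P_f^n(s',\cdot)$ are mutually singular for every $n$. This contradicts (I). ∎

We write $p_\sigma$ for the limit and $\gamma_n(\sigma)=\sup_s\|P_\sigma^n(s,\cdot)-p_\sigma\|$. This quantity decreases to $0$ as $n\to\infty$.

**LEMMA 7.** *Under Assumption (I), every sequence $\mu_k\in\mathcal P(SA)$ with $d(\mu_k)\to0$ has a subsequence converging weakly to $p_\sigma(ds)\sigma(da|s)$ for some $\sigma\in\Sigma$.*

PROOF. Embed $S$ homeomorphically as a dense Borel subset of a compact metric space $\bar S$. Along a subsequence, the measures $\Lambda_k=\mu_k(ds,da)\,q(ds'|s,a)$ converge weakly to a probability $\Lambda$ on $\bar SA\bar S$. Since $d(\mu_k)\to0$, the coordinates $s$ and $s'$ have the same law under $\Lambda$. Let $\mu$ be the restriction to $SA$ of the law of $(s,a)$.

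Let $\chi,u:\bar S\to[0,1]$ be continuous. The function $\chi\cdot qu$ is continuous on $SA$, and so extends to a non-negative lower semi-continuous function on $\bar SA$. Hence

$$\Lambda(\chi(s)u(s'))=\lim_k\mu_k(\chi\cdot qu)\ge\mu(\chi\cdot qu).$$

Letting $\chi$ tend to $1_S$ in $L^1$ of the law of $s$, we find that the measure $\Lambda(s\in S,\ s'\in\cdot)$ dominates $\mu q$. The two have the same mass, so they are equal. Thus $\Lambda(s\in S,\ s'\notin S)=0$. As $s$ and $s'$ have the same law, also $\Lambda(s\notin S,\ s'\in S)=0$.

Suppose that $m=\Lambda(s\notin S)>0$. Choose a compact $K\subset S$ with $\varphi(S\setminus K)\le\varepsilon$. Given $\eta>0$, choose a continuous $\chi:\bar S\to[0,1]$ with $\Lambda(|\chi(s)-1_{\bar S\setminus S}(s)|)<\eta$. By the preceding paragraph, $\Lambda(|\chi(s)-\chi(s')|)<2\eta$. For large $k$, the measure $\mu_k'=\chi(s)\mu_k(ds,da)$ therefore has mass greater than $m-\eta$ and satisfies

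$$\hat\mu_k'(K)<\eta,\qquad\|\hat\mu_k'-\mu_k'q\|\le d(\mu_k)+\Lambda_k(|\chi(s)-\chi(s')|)<2\eta .$$

For small $\eta$, the normalization of $\mu_k'$ contradicts Lemma 5 with $B=S\setminus K$.

Hence $m=0$. It follows that $\mu_k\to\mu$ weakly in $\mathcal P(SA)$ along the subsequence, and that $\mu q=\hat\mu$. Factorize $\mu=\hat\mu(ds)\sigma(da|s)$. Then $\hat\mu$ is invariant for $P_\sigma$, so $\hat\mu=p_\sigma$ by Lemma 6. ∎

Weak convergence alone gives no control over the integrals of a varying sequence of Borel functions. The next lemma supplies the control we need.

**LEMMA 8.** *Assume (I). For each $k$ let $(\mu_{k,t})_{t<l_k}$ be a run, with $l_k\to\infty$. Let $w_{k,t}:S\to[0,1]$ be Borel functions with $\min_t\hat\mu_{k,t}(w_{k,t})\to1$. Then there is a $\sigma\in\Sigma$ such that*

$$\limsup_k\max_tp_\sigma(w_{k,t})>0,\qquad p_\sigma(r_\sigma)\ge\liminf_k\frac1{l_k}\sum_t\mu_{k,t}(r). \tag{6}$$

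PROOF. Let $\mu_k$ be the average of the $k$-th run. Pass to the subsequence given by Lemma 7, with its $\sigma$. The second inequality holds because $r\in C_1(SA)$.

Cut the $k$-th run into blocks of $N$ consecutive terms, leaving fewer than $N$ terms over. Let $\nu$ be the average of one block, so that $d(\nu)\le\varepsilon^2$. The Hahn decomposition of $\hat\nu-\varphi/\varepsilon$ gives a set $D$ such that $\hat\nu\le\varphi/\varepsilon$ on $D$ and $\varphi(S\setminus D)\le\varepsilon$. By Lemma 5, $\hat\nu(D)\ge\varepsilon$. For $t$ in this block, the restriction of $\hat\mu_{k,t}$ to $D$ has a density $\rho_{k,t}\le L=N/\varepsilon$ with respect to $\varphi$. For the terms left over, put $\rho_{k,t}=0$.

The average $\rho_k=l_k^{-1}\sum_t\rho_{k,t}$ satisfies

$$0\le\rho_k\le L,\qquad\rho_k\varphi\le\hat\mu_k,\qquad\liminf_k\varphi(\rho_k)\ge\varepsilon .$$

Along a further subsequence, $\rho_k$ converges weakly in $L^2(\varphi)$ to some $\rho$. Testing against non-negative bounded continuous functions gives $\rho\varphi\le p_\sigma$.

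Put $Z=\{\rho\le\varepsilon/2\}$. Outside $Z$ we have $\rho_{k,t}\le(2L/\varepsilon)\rho$. So

$$\rho_{k,t}\le\rho_{k,t}(1-w_{k,t})+\rho_{k,t}1_Z+(2L/\varepsilon)\rho\,w_{k,t}.$$

Integrating with respect to $\varphi$ and averaging over $t$, we obtain

$$\varphi(\rho_k)\le\max_t\hat\mu_{k,t}(1-w_{k,t})+\varphi(\rho_k1_Z)+\frac{2L}{\varepsilon}\max_tp_\sigma(w_{k,t}).$$

The first term on the right tends to $0$. The second tends to $\varphi(\rho1_Z)\le\varepsilon/2$. Since $\liminf_k\varphi(\rho_k)\ge\varepsilon$, the first inequality in (6) follows. ∎

We now come to the main theorem. For finite models, the geometric convergence of successive approximations was analysed by Schweitzer and Federgruen [17].

**THEOREM 3.** *Under Assumption (I) the following hold.*

(a) *Equation (1) has a solution $\{g,v\}$ with $v\in C_1(S)$. In every such solution $g=G$, and $v$ is unique up to an additive constant. Every maximizer $f^*$ for $v$ is optimal, and $\|I_n(f^*)-nG\|\le\operatorname{sp}v$ for all $n$.*

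(b) *There is a $\theta<1$ such that, for all $u\in C_1(S)$ and $n\ge0$,*

$$\operatorname{sp}(T^nu-v)\le2\theta^n\operatorname{sp}(u-v).$$

(c) *Fix any state $z$ and normalize $v(z)=0$. Starting from any $v_0\in C_1(S)$, define $g_n=Tv_{n-1}(z)$ and $v_n=Tv_{n-1}-g_n$. Then, for $n\ge1$,*

$$|g_{n+1}-G|\le\|v_n-v\|\le2\theta^n\operatorname{sp}(v_0-v).$$

PROOF. Put $U_n=T^n0$, and let $f_n$ be a maximizer for $U_n$. We apply Lemma 8 three times.

*Step 1: the functions $e_n=U_n-nG$ are uniformly bounded.* Since $\|U_{n+1}-U_n\|\le\|U_1\|\le\|r\|$, we have

$$qU_n\le U_n+2\|r\|,\qquad P_{f_n}U_n\ge U_n-2\|r\|. \tag{7}$$

Suppose that $d_k=\operatorname{sp}U_{n_k}\to\infty$. Put $w_k=(U_{n_k}-\inf U_{n_k})/d_k$, and choose $x_k,x_k'$ with $w_k(x_k)\to1$ and $w_k(x_k')\to0$.

Use the stationary policy $f_{n_k}$ from $x_k$ for $l_k=\lceil\sqrt{d_k}\rceil$ stages. By (7),

$$\mathrm E\,w_k(s_t)\ge w_k(x_k)-2l_k\|r\|/d_k\qquad(t<l_k),$$

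and the right side tends to $1$. Lemma 8 gives $\sigma$ with $\limsup_kp_\sigma(w_k)>0$. But (7) also gives, for every $j$,

$$p_\sigma(w_k)\le P_\sigma^jw_k(x_k')+\gamma_j(\sigma)\le w_k(x_k')+2j\|r\|/d_k+\gamma_j(\sigma).$$

Letting $k\to\infty$ and then $j\to\infty$, we reach a contradiction.

So $C=\sup_n\operatorname{sp}U_n$ is finite. The sequence $\inf U_n$ is superadditive and $\sup U_n$ is subadditive, whence $\inf U_n\le nG\le\sup U_n$. Thus $\|e_n\|\le C$.

*Step 2: $e_n$ converges uniformly.* Suppose that $\Delta=\limsup_{n,m\to\infty}\|e_n-e_m\|>0$. Choose $n_k,m_k\to\infty$ and $x_k$ with $(e_{n_k}-e_{m_k})(x_k)\to\Delta$. Put

$$l_k=\lfloor\min(n_k,m_k)/2\rfloor,\qquad D_{k,t}=e_{n_k-t}-e_{m_k-t},\qquad\Delta_k=\max_{t<l_k}\|D_{k,t}\| .$$

Then $\Delta_k\to\Delta$.

Start from $x_k$ and use $f_{n_k-1-t}$ at time $t$. For this map $f$ we have $D_{k,t}\le P_fD_{k,t+1}$. Hence $\mathrm E\,D_{k,t}(s_t)\ge D_{k,0}(x_k)$ for $t<l_k$. The expected reward of the first $l_k$ stages is

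$$U_{n_k}(x_k)-\mathrm E\,U_{n_k-l_k}(s_{l_k})\ge l_kG-2C .$$

Lemma 8, applied to $w_{k,t}=D_{k,t}^+/\Delta_k$, gives $\sigma$ with $p_\sigma(r_\sigma)\ge G$ and

$$\limsup_k\max_{t<l_k}p_\sigma(|D_{k,t}|)>0. \tag{8}$$

Write $P=P_\sigma$ and $p=p_\sigma$, and put $b_n=e_{n+1}-(r_\sigma-G+Pe_n)\ge0$. Then $p(b_n)\le p(e_{n+1})-p(e_n)$. So the bounded sequence $p(e_n)$ increases to a limit, and $p(b_n)\to0$. For fixed $j$ and $n,m\ge j$,

$$e_n-e_m=P^j(e_{n-j}-e_{m-j})+\sum_{i<j}P^i(b_{n-1-i}-b_{m-1-i}).$$

The first term differs from the constant $p(e_{n-j})-p(e_{m-j})$ by at most $2C\gamma_j(\sigma)$. The sum tends to $0$ in $L^1(p)$ as $n,m\to\infty$. Therefore

$$\limsup_{n,m\to\infty}p(|e_n-e_m|)\le2C\gamma_j(\sigma).$$

As $j$ is arbitrary, this contradicts (8).

Thus $e_n$ converges uniformly to some $v\in C_1(S)$. Passing to the limit in $G+e_{n+1}=Te_n$ gives $G+v=Tv$. A maximizer $f^*$ for $v$ satisfies $I_n(f^*)=nG+v-P_{f^*}^nv$. This gives the bound in (a), and $f^*$ is optimal by (2).

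*Step 3: for some $k\ge2$,*

$$\operatorname{sp}(T^{2k}u-v)\le(1-1/k)\operatorname{sp}(u-v)\qquad\text{for all }u\in C_1(S). \tag{9}$$

Suppose that for each $k\ge2$ some $u_k$ violates (9). Then $d_k=\operatorname{sp}(u_k-v)>0$, and we may assume $\inf(u_k-v)=0$. The functions

$$y_{k,n}=(T^nu_k-nG-v)/d_k$$

take values in $[0,1]$. Their spans do not increase with $n$, so $\operatorname{sp}y_{k,n}>1-1/k$ for $n\le2k$.

Along a subsequence, either $d_k$ is bounded or $d_k\to\infty$. Put $l=l_k=k$ in the first case, and $l=l_k=\min(k,\lceil\sqrt{d_k}\rceil)$ in the second. Choose $x_k,x_k'$ with

$$y_{k,2l}(x_k)>1-1/k,\qquad y_{k,2l}(x_k')<1/k .$$

If $f$ is a maximizer for $T^nu_k$, then $y_{k,n+1}\le P_fy_{k,n}$, because $G+v\ge r_f+P_fv$. Start from $x_k$, and at time $t<2l$ use a maximizer for $T^{2l-1-t}u_k$. Then $\mathrm E\,y_{k,2l-t}(s_t)>1-1/k$ for all $t\le2l$. The expected reward at the times $l,\dots,2l-1$ totals

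$$\mathrm E\,T^lu_k(s_l)-\mathrm E\,u_k(s_{2l})\ge lG-\operatorname{sp}v-d_k .$$

Apply Lemma 8 to the run formed by these times. We obtain $\sigma$ with

$$\limsup_k\max_{1\le n\le l_k}p_\sigma(y_{k,n})>0, \tag{10}$$

and in the first case also $p_\sigma(r_\sigma)\ge G$.

Put $c=G+v-r_\sigma-P_\sigma v$, a bounded non-negative function. In the first case $p_\sigma(c)=G-p_\sigma(r_\sigma)\le0$, so $c=0$ almost everywhere for $p_\sigma$. Replacing $\sigma$ by $f^*$ on the null set $\{c>0\}$ leaves $p_\sigma$ invariant, and by Lemma 6 it is still the limit law. So in the first case we may assume $c\equiv0$.

In both cases $y_{k,n+1}\ge P_\sigma y_{k,n}-\|c\|/d_k$. For $n\le l$ it follows that

$$\frac1k>y_{k,2l}(x_k')\ge P_\sigma^{2l-n}y_{k,n}(x_k')-\frac{2l\|c\|}{d_k}\ge p_\sigma(y_{k,n})-\gamma_l(\sigma)-\frac{2l\|c\|}{d_k}.$$

The last term vanishes in the first case and tends to $0$ in the second. This contradicts (10) and proves (9).

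Iterating (9) gives (b) with $\theta=(1-1/k)^{1/(2k)}$. If $\{g',v'\}$ is another solution with $v'\in C_1(S)$, then $T^nv'=v'+ng'$. By (b), $v'-v$ is constant, and hence $g'=G$. This completes (a).

Finally, for $n\ge1$ the function $v_n-v$ vanishes at $z$ and differs from $T^nv_0-v$ by a constant. Also $g_{n+1}-G=Tv_n(z)-Tv(z)$. So (c) follows from (b). ∎

The proof gives no explicit value of $\theta$. Periodic chains can be admitted by Schweitzer's transformation [16], and the resulting hypothesis is necessary when there is no control.

**COROLLARY 2.** *Suppose that, for each $f\in F$, the averages $Q_n(s,\cdot)=n^{-1}\sum_{t<n}P_f^t(s,\cdot)$ converge in norm, uniformly in $s$, to a probability independent of $s$. Then assertion (a) of Theorem 3 holds. If $A$ is a single point, this hypothesis is also necessary for (1) to have a solution with $v\in M(S)$ for every bounded continuous $r$.*

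PROOF. The law $\tilde q(\cdot|s,a)=\frac12\delta_s+\frac12q(\cdot|s,a)$ is weakly continuous. Its $n$-step law under $f$ is $\tilde P_f^n=\sum_j\binom nj2^{-n}P_f^j$. The norm distance between the binomial distribution and a fixed translate of it tends to $0$. Hence, for each $m$,

$$\sup_s\|\tilde P_f^n(s,\cdot)-\tilde P_f^nQ_m(s,\cdot)\|\to0\qquad(n\to\infty).$$

It follows that $\tilde q$ satisfies (I). A pair $\{g,v\}$ solves (1) for $q$ if and only if $\{g,2v\}$ solves it for $\tilde q$. This gives existence and uniqueness. Since $T^nv=v+ng$, we have $g=G$, and the assertions on $f^*$ follow as in Step 2.

For the converse, a bounded solution makes $n\operatorname{sp}(Q_nr)$ bounded in $n$. The uniform boundedness principle then gives a constant $C$ with $\|Q_n(s,\cdot)-Q_n(s',\cdot)\|\le C/n$ for all $s,s',n$. Comparing both $Q_n$ and $Q_m$ with $Q_mQ_n=Q_nQ_m$, we get

$$\|Q_n(s,\cdot)-Q_m(s,\cdot)\|\le C/n+C/m .$$

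So $Q_n(s,\cdot)$ converges uniformly, and the limit does not depend on $s$. ∎

Theorem 3 covers the existence and convergence assertions of [11, Theorems 3 and 4]. Indeed, the hypotheses there give $P_f^n(s,\{z\})\ge\alpha$ for some $n$ and $z$ and all $f$ and $s$, which implies (I). For this, Assumption (III)′ of [11] must be read as allowing each action to depend on the current state. With fixed sequences of actions it is not sufficient. To see this, let $0$ be absorbing with reward $0$, and let states $1,2$ have reward $1$ and actions $1,2$. Let the next state be uniform on $\{1,2\}$ if $a=s$, and $0$ otherwise. Every fixed pair of actions reaches $0$ with probability at least $1/2$. Yet the optimal average reward is not constant, so (1) has no solution.

We close by showing that Assumption (I) does not imply the common bounds available in [10], [12] and [18]. Let $S=\{0,1\}^{\mathbb N}$, with coordinates $s(j)$ and fair coin-tossing measure $\lambda$. Let $A=\{1,2,\dots,\infty\}$ be the one-point compactification of the positive integers. Action $j<\infty$ flips the $j$-th coordinate with probability $2^{-j}$ and redraws all the others by independent fair tosses. Action $\infty$ redraws every coordinate. This law is weakly continuous, and the density of $q(\cdot|s,j)$ with respect to $\lambda$ lies between $2^{1-j}$ and $2$.

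Given $f\in F$, choose $m$ with $\lambda\{m<f<\infty\}\le1/4$. From any state, the next state avoids this set with probability at least $1/2$. Hence $P_f^2(s,\cdot)\ge2^{-m}\lambda$, and (I) holds. For the constant policy $f\equiv j$, however,

$$\|P_f^n(s,\cdot)-\lambda\|=(1-2^{1-j})^n\qquad(n\ge1).$$

So no rate of convergence is common to all policies, even from one fixed state. For the continuous reward $r(s,j)=s(j)/j$, $r(s,\infty)=0$, the same policy has $v_f(s)=2^{j-1}s(j)/j$ up to a constant, and these spans are unbounded in $j$. Theorem 3 nevertheless applies to this law, for every bounded upper semi-continuous reward.
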